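# Connectedness of approximate solutions sets for nonconvex separable vector equilibrium problems: the sharp tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous vector equilibrium problems on compact convex sets which are sums of one concave–convex block and any number of nonconvex blocks. Each nonconvex block has oscillation at most δ and is solvable for every linear scalarization; the latter is automatic in vector optimization. For the Pareto order of $R^m$ and ε ≥ 0, we prove that any two ε-weak efficient solutions are joined by a path of $(\varepsilon+K\sqrt m\,\delta)$-efficient solutions, where $K$ is an absolute constant, and that the order $\sqrt m$ is optimal. More generally, the extra tolerance needed to contract all $q$-dimensional families of solutions has the exact order $\delta(\sqrt m+\min\{q,m\})$. For every closed convex pointed cone with interior in $R^m$, the worst-case tolerance for paths is at least of order $\delta\sqrt m$, and it equals δ times a vector balancing constant up to a factor $O(\log m)$. Square-root bounds are also obtained for matroid bases and for blocks coupled through a Lipschitz concave–convex function of a finite-dimensional aggregate.

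**Keywords:** vector equilibrium problem, ε-efficient solution, connectedness, scalarization method, nonconvex separable problem, discrepancy

## 1 Introduction

Let $A$ be a compact convex subset of a real Hausdorff topological vector space, let $C\subset R^m$ be an ordering cone, and let $F:A\times A\to R^m$. The vector equilibrium problem (VEP) asks for a point $x\in A$ with

$$F(x,y)\notin-\operatorname{int}C\quad\text{for all }y\in A .$$

The scalar case is the model of Blum and Oettli [1], and the choice $F(x,y)=h(y)-h(x)$ gives vector optimization.

A basic question is whether one can pass from one solution to another without leaving the solutions set. Lee et al. [2], Gong [3], and Gong and Yao [4] answered it under monotonicity and convexity assumptions. Chen et al. [5] took up the question for ε-solutions. They showed that the ε-weak efficient solutions form a connected set when $F$ is concave in $x$ and convex-like in $y$, and Han and Huang [6] continued this study for generalized VEPs. In [5], however, ε is absorbed by translating $F$, and connectedness comes entirely from convexity. It is natural to ask whether tolerance can replace convexity, and how much of it is needed.

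Without convexity, exact solutions sets are usually disconnected. Ehrgott and Klamroth [7] and Gorski et al. [8] showed this for spanning trees, knapsacks and other classical problems; a positive result for matroids with two criteria, one of them binary, is given in [9]. On the other hand, a sum of many small nonconvex blocks is nearly convex by the Shapley–Folkman theorem [10, 11]. This effect has been related to discrepancy theory in [12], and discrepancy has been used for multiobjective approximation in [13]. These results estimate values and distances. They do not determine the tolerance needed to connect solutions.

In this paper, we determine that tolerance for δ-separable VEPs (Definition 2.2). Such a problem is a sum of a concave–convex block of any size and arbitrarily many blocks of oscillation at most δ, each solvable for every linear scalarization. Let $\tau_q\delta$ be the worst-case increase of ε needed to contract all $q$-dimensional families of ε-weak efficient solutions; the case $q=0$ concerns paths. For the Pareto cone we prove that, up to absolute constant factors,

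$$\tau_q\asymp\sqrt m+\min\{q,m\}.$$

Thus connecting the solutions costs $\sqrt m\,\delta$ and contracting them costs $m\delta$, however many blocks there are and whatever their dimensions. For every closed convex pointed cone with interior in $R^m$, $m\ge2$, we prove

$$c\max\{\sqrt m,\ \beta/\log m\}\le\tau_0\le\beta+2,$$

where β is a vector balancing constant of the ordered space. The square-root law also holds for matroid bases, and for blocks which interact through a Lipschitz concave–convex function of their sum.

The upper bounds combine known rounding methods with a continuous selection. The main difficulty lies in the lower bounds. A large discrepancy only produces an efficient point which scalarization misses, whereas we must obstruct every way of leaving that point. We do this with a triangle that contains no nonzero lattice point.

## 2 Preliminaries

Let $Y=R^m$ with $m\ge2$, let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $z\le z'$ when $z'-z\in C$. The set

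$$C'=\{f\in Y^*:f\ge0\text{ on }C,\ f(e)=1\}$$

is compact, convex and of dimension $m-1$. Put

$$\xi(z)=\max_{f\in C'}f(z),\qquad\|z\|=\max_{f\in C'}|f(z)|.$$

Then $z\le te$ if and only if $\xi(z)\le t$, and $z\in-\operatorname{int}C$ if and only if $\xi(z)<0$. The *Pareto case* is $C=R^m_+$ with $e=(1,\dots,1)$; there $\|\cdot\|$ is the maximum norm. The letters $K$ and $c$ denote positive absolute constants, which may change from line to line.

**Definition 2.1.** [5] Let $F:A\times A\to Y$ and $f\in C'$. The sets of ε-weak efficient, ε-efficient and ε-$f$ efficient solutions are

$$
\begin{aligned}
V_{\varepsilon\text{-}W}&=\{x\in A:F(x,y)+\varepsilon e\notin-\operatorname{int}C\text{ for all }y\in A\},\\
V_{\varepsilon}&=\{x\in A:F(x,y)+\varepsilon e\notin-C\setminus\{0\}\text{ for all }y\in A\},\\
V_{\varepsilon\text{-}f}&=\{x\in A:f(F(x,y))\ge-\varepsilon\text{ for all }y\in A\}.
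\end{aligned}
$$

Points of $V_0$ are called efficient. We use the gap functions

$$d(x)=\sup_{y\in A}\bigl(-\xi(F(x,y))\bigr),\qquad r(f,x)=\sup_{y\in A}\bigl(-f(F(x,y))\bigr).$$

Thus $V_{\varepsilon\text{-}W}=\{d\le\varepsilon\}$ and $V_{\varepsilon\text{-}f}=\{r(f,\cdot)\le\varepsilon\}$. Moreover,

$$d(x)\le r(f,x),\qquad V_\varepsilon\subset V_{\varepsilon\text{-}W}\subset V_{\varepsilon'}\quad(\varepsilon<\varepsilon').\tag{2.1}$$

**Definition 2.2.** Let $\delta\ge0$. The VEP is *δ-separable* if

$$A=A_0\times\dots\times A_n,\qquad F(x,y)=\sum_{i=0}^nF_i(x_i,y_i),$$

where each $A_i$ is a nonempty compact convex subset of a real Hausdorff topological vector space, each $F_i$ is continuous, and:

(i) $F_0(a,a)\in C$ for all $a$, and $F_0$ is $C$-concave in the first variable and convex-like in the second;

(ii) for $i\ge1$, $F_i(a,a)=0$ and $\|F_i(a,b)-F_i(a,b')\|\le\delta$ for all $a,b,b'\in A_i$;

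(iii) for $i\ge1$ and $f\in C'$, some $a\in A_i$ satisfies $f(F_i(a,b))\ge0$ for all $b\in A_i$.

In (i), $C$-concavity means that $f(F_0(\cdot,b))$ is concave for all $f\in C'$ and $b\in A_0$. Convex-likeness means that for $b,b'\in A_0$ and $t\in[0,1]$ there is $b''\in A_0$ with $F_0(\cdot,b'')\le tF_0(\cdot,b)+(1-t)F_0(\cdot,b')$. The block $F_0$ may be omitted by taking $A_0$ to be a point and $F_0=0$.

Condition (iii) holds when $F_i(a,b)=h_i(b)-h_i(a)$ with any continuous $h_i$. By Fan's inequality [14], it also holds when $F_i$ is $C$-convex in the second variable, with no concavity in the first.

Let $r_i$ be the function $r$ of the $i$th block. It is continuous, and convex in $f$. The function $r_0(f,\cdot)$ is convex, and

$$r(f,x)=\sum_{i=0}^nr_i(f,x_i),\qquad0\le r_i\le\delta\quad(i\ge1).\tag{2.2}$$

**Definition 2.3.** For an integer $q\ge0$, let $\tau_q=\tau_q(C,e)$ be the infimum of the numbers $\tau\ge0$ with the following property. For all $\delta>0$, all δ-separable VEPs and all $\varepsilon\ge0$, every continuous map from a compact polyhedron of dimension at most $q$ into $V_{\varepsilon\text{-}W}$ is null-homotopic in $V_{(\varepsilon+\tau\delta)\text{-}W}$.

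Clearly $\tau_0\le\tau_1\le\cdots$. For $q=0$, the property says that any two points of $V_{\varepsilon\text{-}W}$ are joined by a path in the larger set.

**Definition 2.4.** The *balancing constant* $\beta=\beta(C,e)$ is the least number such that every finite family $v_i\in Y$ with $\|v_i\|\le1$ admits signs with $\sum\pm v_i\le\beta e$.

One always has $\beta\le m$, by a classical argument (see [15]). A vertex of the polytope $\{\lambda\in[-1,1]^s:\sum\lambda_iv_i=0\}$ has at most $m$ coordinates different from $\pm1$, and these can be rounded to the nearest sign. In the Pareto case, $\beta\le K\sqrt m$ by Spencer's theorem, which we use in the following form.

**Lemma 2.1.** [16, 17] Let $v_1,\dots,v_s\in[-1,1]^k$ and $s'=\min\{s,k\}$. There are signs with

$$\Bigl\|\sum\pm v_i\Bigr\|_\infty\le K\sqrt{s'\log(3k/s')}.$$

## 3 Scalarization

The first lemma uses the dyadic rounding of Lovász, Spencer and Vesztergombi [17].

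**Lemma 3.1.** Let $S_1,\dots,S_n\subset Y$ be nonempty compact sets of diameter at most δ, and let $u\in\sum\operatorname{conv}S_i$. Then there are $z_i\in S_i$ with $\sum z_i\le u+\beta\delta e$. For such sets in $(R^k,\|\cdot\|_\infty)$, one can achieve $\|\sum z_i-u\|_\infty\le K\sqrt k\,\delta$.

*Proof.* By density and compactness, we may assume that $u$ is a sum of $n$ averages, the $i$th taken over a list of $2^L$ points of $S_i$. Divide each list into pairs $(z,z')$, and choose signs for all pairs together so that $\sum\pm(z-z')\le\beta\delta e$. Keep $z$ when the sign is positive and $z'$ otherwise. The halved lists represent the point

$$u+2^{-L}\sum\pm(z-z')\le u+2^{-L}\beta\delta e.$$

After $L$ steps, each list has one point. The first assertion follows from $2^{-L}+\dots+2^{-1}<1$. Choosing the signs by Lemma 2.1 gives the second. ∎

**Theorem 3.1.** For a δ-separable VEP and every $x\in A$,

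$$d(x)\le\min_{f\in C'}r(f,x)\le d(x)+\beta\delta.$$

*Proof.* The first inequality is in (2.1). By the minimax theorem on $C'\times\operatorname{conv}F(x,A)$, there is $u\in\operatorname{conv}F(x,A)$ with $\min_fr(f,x)=-\xi(u)$. Write $u=\sum_{i=0}^nu_i$, where $u_i\in\operatorname{conv}F_i(x_i,A_i)$.

Convex-likeness gives $y_0\in A_0$ with $F_0(x_0,y_0)\le u_0$. Applying Lemma 3.1 to the other blocks, we obtain $y\in A$ with $F(x,y)\le u+\beta\delta e$. Hence $d(x)\ge-\xi(u)-\beta\delta$. ∎

**Remark 3.1.** When $n=0$, we may take $\delta=0$ and recover the identity $V_{\varepsilon\text{-}W}=\bigcup_{f\in C'}V_{\varepsilon\text{-}f}$ of [5, Lemma 3.1] in the present setting.

## 4 Existence of the solutions

For every $f\in C'$ and every $i$, there is $a\in A_i$ with $r_i(f,a)\le0$. This is condition (iii) for $i\ge1$ and [5, Theorem 4.1] for $i=0$. In particular, $V_{0\text{-}f}\ne\varnothing$.

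These solutions need not depend continuously on $f$. We obtain continuous approximate solutions by making different blocks switch at different thresholds. Staggered thresholds of this kind go back to Kolmogorov and Ostrand (see [18]).

**Theorem 4.1.** Consider a δ-separable VEP. Let $B$ be a compact polyhedron of dimension at most $p$, let $\mu:B\to C'$ be continuous, and let $\eta>0$. There is a continuous map $s:B\to A$ such that, for all $b\in B$,

$$r_0(\mu(b),s_0(b))\le\eta,\qquad\sum_{i=1}^nr_i(\mu(b),s_i(b))\le p\delta+\eta.\tag{4.1}$$

*Proof.* Triangulate $B$, order its vertices, and let $\theta_v$ be the barycentric coordinate of the vertex $v$. Choose $a_i^v\in A_i$ with $r_i(\mu(v),a_i^v)\le0$. Since $F_i$ is bounded, $r_i(f,a)$ is Lipschitz in $f$, uniformly in $a$. For a sufficiently fine triangulation, therefore,

$$r_i(\mu(b),a_i^v)\le\frac{\eta}{n+1}\quad\text{whenever }\theta_v(b)>0.\tag{4.2}$$

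Put $s_0=\sum_v\theta_va_0^v$. The first inequality in (4.1) follows by convexity.

For $1\le i\le n$, let

$$I_i=\Bigl(\frac{i-1}{n(p+1)},\frac{i}{n(p+1)}\Bigr).$$

Let $\chi_i:R\to[0,1]$ be continuous, equal to $0$ to the left of $I_i$ and to $1$ to the right of $I_i$. Define

$$s_i(b)=\sum_v\chi_i(\theta_v(b))\prod_{w<v}\bigl(1-\chi_i(\theta_w(b))\bigr)\,a_i^v.$$

The coefficients are nonnegative, with sum $1-\prod_v(1-\chi_i(\theta_v(b)))$. This sum equals $1$, because some $\theta_v(b)\ge1/(p+1)$. Thus $s_i$ is a continuous map into $A_i$.

Fix $b$. If no $\theta_v(b)$ belongs to $I_i$, then $s_i(b)=a_i^v$ for a vertex with $\theta_v(b)>0$, and (4.2) applies. At most $p$ of the numbers $\theta_v(b)$ belong to $(0,1/(p+1))$, and the intervals $I_i$ are disjoint. So there are at most $p$ other indices $i$, and each contributes at most δ by (2.2). ∎

## 5 Connectedness of the solutions set

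We first treat separable problems, and then coupled blocks and matroids.

**Theorem 5.1.** Consider a δ-separable VEP, and let $\varepsilon\ge0$.

(i) If $\varepsilon'>\varepsilon+(\beta+q+2)\delta$, every continuous map from a compact polyhedron of dimension at most $q$ into $V_{\varepsilon\text{-}W}$ is null-homotopic in $V_{\varepsilon'}$.

(ii) If $\varepsilon'>\varepsilon+(\beta+m)\delta$, the inclusion $V_{\varepsilon\text{-}W}\to V_{\varepsilon'}$ is null-homotopic.

Consequently, $\tau_q\le\beta+\min\{q+2,m\}$.

*Proof.* Put $V=V_{\varepsilon\text{-}W}$ and $\varepsilon_1=\varepsilon+\beta\delta$, and fix $\eta>0$. By Theorem 3.1, the open sets $\{r(f,\cdot)<\varepsilon_1+\eta\}$, $f\in C'$, cover the compact set $V$. As $r$ is convex in $f$, a finite partition of unity gives a continuous map $\lambda:V\to C'$ with

$$r(\lambda(x),x)<\varepsilon_1+\eta\quad(x\in V).\tag{5.1}$$

Let $g:D\to V$ be the given map in case (i), and the identity of $V$ in case (ii). We factor $\lambda\circ g=\mu\circ j$ through a contractible polyhedron $B$ of dimension at most $p$.

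In case (i), let $B$ be the cone over $D$, let $j$ be the inclusion of its base, and extend $\lambda\circ g$ to $\mu:B\to C'$ by convexity. Here $p=q+1$. In case (ii), let μ be a homeomorphism of an $(m-1)$-simplex $B$ onto $C'$, and put $j=\mu^{-1}\circ\lambda$. Here $p=m-1$.

Take $s$ from Theorem 4.1. For $z\in D$, write $x=g(z)$, $y=s(j(z))$ and $f=\lambda(x)$. Move the coordinates $1,\dots,n$, one after another, along the segments from $x_i$ to $y_i$. Then move the coordinate $0$ in the same way. This defines a homotopy from $g$ to $s\circ j$.

During the first $n$ moves, every coordinate except the moving one equals $x_i$ or $y_i$. By (2.2), (4.1) and (5.1), the value of $r(f,\cdot)$ is at most

$$r(f,x)+\sum_{i=1}^nr_i(f,y_i)+\delta\le\varepsilon_1+(p+1)\delta+2\eta.\tag{5.2}$$

During the last move, convexity gives $r_0\le\max\{r_0(f,x_0),\eta\}\le\varepsilon_1+\eta$, so the right side of (5.2) is again an upper bound.

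Finally, $s\circ j$ is null-homotopic in $s(B)$, and $d\le p\delta+2\eta$ on $s(B)$. For small η, both homotopies lie in $V_{\varepsilon'}$ by (2.1). ∎

To allow the blocks to interact, we must control their sum from both sides. The next lemma is related to the Steinitz lemma and uses linear dependencies as in [15]. Unlike a rearrangement, our path may change a block several times.

**Lemma 5.1.** Let $A=A_1\times\dots\times A_n$ be a product of compact convex sets, and let $h(x)=\sum h_i(x_i)$. Suppose that each $h_i:A_i\to R^k$ is continuous, with range of diameter at most δ in the maximum norm. Then any $x,x'\in A$ are joined by a path along which $h$ stays within $K\sqrt k\,\delta$ of the segment $[h(x),h(x')]$.

*Proof.* We may assume that $\delta=1$. Put $v_i=h_i(x_i')-h_i(x_i)$ and $T\lambda=\sum\lambda_iv_i$, and let $J$ be the segment from $0$ to $T\mathbf 1$. It suffices to join $\mathbf 0$ to $\mathbf 1$ by single coordinate changes in $\{0,1\}^n$, keeping $T\lambda$ within $K\sqrt k$ of $J$. Indeed, carrying out one such change along a segment of $A_i$ adds at most $1$ to the distance.

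The points $\mathbf 0$ and $\mathbf 1$ are vertices of the polytope $[0,1]^n\cap T^{-1}(J)$. Join them by a path of edges. At a relative interior point of an edge, at most $k+1$ coordinates lie in $(0,1)$. Otherwise, the kernel of $T$ on these coordinates would give two independent directions within the edge. The remaining coordinates are constant on the edge.

Use Lemma 3.1 to round the fractional coordinates of each vertex of the path. We obtain points of $\{0,1\}^n$ whose images lie within $K\sqrt k$ of $J$, and consecutive points differ in at most $k+1$ coordinates.

Suppose that $\lambda,\lambda'\in\{0,1\}^n$ differ in $s$ coordinates, where $2\le s\le k+1$. Apply Lemma 2.1 to the corresponding vectors $((\lambda_i'-\lambda_i)v_i,1)\in R^{k+1}$. The last coordinate controls the difference between the numbers of positive and negative signs. We can therefore make these numbers differ by at most one, while at most doubling the bound.

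Changing the positively signed coordinates of λ gives a point at Hamming distance at most $\lceil s/2\rceil$ from both λ and $\lambda'$. Its image lies within $K\sqrt{s\log(3(k+1)/s)}$ of $(T\lambda+T\lambda')/2$. Insert this point and repeat on both halves. Since the distance to $J$ is convex, the total additional error is at most

$$K\sqrt{k}\sum_{l\ge0}\sqrt{(l+1)2^{-l}}\le K\sqrt k.$$ ∎

**Theorem 5.2.** Let $A$ and $h$ be as in Lemma 5.1, with $\delta>0$, and put $Z=\operatorname{conv}h(A)$. Suppose that $G:Z\times Z\to Y$ satisfies Definition 2.2(i) and

$$\|G(u,v)-G(u',v')\|\le\|u-u'\|_\infty+\|v-v'\|_\infty.$$

Let $F(x,y)=G(h(x),h(y))$ and $\varepsilon\ge0$. Then any two points of $V_{\varepsilon\text{-}W}$ are joined by a path in $V_{\varepsilon+K\sqrt k\,\delta}$.

*Proof.* The gap function $d_G$ of $G$ is $1$-Lipschitz, and Lemma 3.1 gives

$$d(x)\le d_G(h(x))\le d(x)+K\sqrt k\,\delta.$$

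Let $x,x'\in V_{\varepsilon\text{-}W}$. Apply Theorem 5.1 to $G$, viewed as a $0$-separable problem with only the block of index $0$. It joins $h(x)$ to $h(x')$ by a path on which $d_G\le\varepsilon+K\sqrt k\,\delta$.

Choose finitely many points along this path, with consecutive distances at most δ. By Lemma 3.1, approximate them within $K\sqrt k\,\delta$ by images of points of $A$, using $x$ and $x'$ at the ends. Join consecutive points by Lemma 5.1. The image of the resulting path stays within $K\sqrt k\,\delta$ of the original path. Hence $d\le\varepsilon+K\sqrt k\,\delta$ along it, and (2.1) gives the assertion after enlarging $K$. ∎

Definition 2.1 also applies to finite feasible sets, where paths are replaced by sequences of exchanges.

**Theorem 5.3.** In the Pareto case, give each element of a finite matroid a cost in $[0,1]^m$. Let $A$ be the set of bases, let $w(B)$ be the total cost of $B$, and put $F(B,B')=w(B')-w(B)$. For $\varepsilon\ge0$, any two ε-weak efficient bases are joined by single exchanges through $(\varepsilon+K\sqrt m)$-efficient bases.

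*Proof.* We use the following result of Bansal and Nagarajan [19, Theorem 5 and the note after it], in which $K_0$ is an absolute constant. Let $y$ lie in the base polytope of a matroid with $s>K_0$ elements, and let $a_1,\dots,a_m\in R^s$. Suppose that $m\le2^s$, $\lambda\ge0$ and $m\exp(-\lambda^2/K_0)<s/16$. Then the polytope contains a point $y'$ with at least $cs$ integral coordinates and

$$|\langle a_j,y'-y\rangle|\le(\lambda+s^{-2})\|a_j\|_2\quad(1\le j\le m).$$

Apply this to the $m$ cost functions, with $\lambda^2=K_0\max\{0,\log(32m/s)\}$, and repeat on the minor formed by the fractional elements. When $s\le K_0+\log_2m$, choose any basis of the remaining minor. The values of $s$ decrease geometrically and $\|a_j\|_2\le\sqrt s$, so the errors sum to at most $K\sqrt m$. Thus every point of $\operatorname{conv}w(A)$ is within $K\sqrt m$ of $w(A)$.

As in Theorem 3.1, each ε-weak efficient basis $B$ now has a weight $f\in C'$ with $r(f,B)\le\varepsilon+K\sqrt m$. A basis which does not minimize $f\circ w$ admits an improving exchange. Hence $B$ is joined to a minimizer without increasing $r(f,\cdot)$.

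It remains to join minimizers for two weights; compare [20]. Consider the exchange graph on $\bigcup_{f\in C'} V_{0\text{-}f}$. The minimizers for a fixed $f$ are the bases of a matroid, so they lie in one component. The weights belonging to each component form a closed set. Since $C'$ is connected and the graph is finite, there is only one component. The assertion follows from (2.1), after enlarging $K$. ∎

## 6 Sharpness of the tolerance

All the examples in this section are vector optimization problems.

**Theorem 6.1.** Let $v_1,\dots,v_{2N}\in Y$ satisfy $\|v_j\|\le1$ and, for some $\alpha>0$,

$$\xi\Bigl(\sum_jt_jv_j\Bigr)\ge\alpha\sum_j|t_j|\quad\text{for all }t\in R^{2N}.\tag{6.1}$$

Put $\rho=\alpha N$, and let $n\ge10N$ be a multiple of $10$.

(i) There are a finite set $O$ and a map $h:O\to Y$, with $\|h\|\le3/2$, having the following property. The problem of minimizing $H(x)=\sum_{i=1}^nh(x_i)$ on $O^n$ has two efficient points such that every sequence joining them, and changing at most $n/5$ coordinates per step, contains a point with $d\ge\rho/10$.

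(ii) There is a $5$-separable problem on a cube with two efficient points which lie in different components of $V_{\varepsilon\text{-}W}$ whenever $0\le\varepsilon<\rho/10$. Hence $\tau_0\ge\rho/50$.

*Proof.* (i) Put $v_0=0$ and

$$w_1=\sum_{j=1}^Nv_j,\quad w_2=\sum_{j=N+1}^{2N}v_j,\quad b_1=\frac{(35,5)}{24},\quad b_2=\frac{(5,35)}{24}.$$

Let $O$ consist of a null option $0$ and the pairs $(l,j)$ with *type* $l\in\{1,2\}$ and *label* $j\in\{0,\dots,2N\}$. Define

$$h(0)=0,\qquad h(l,j)=v_j-\frac1n\Bigl(b_{l1}w_1+b_{l2}w_2+\frac\rho6e\Bigr).$$

Since $\alpha\le1$, we have $\|h\|\le1+2N/n\le3/2$.

For $x\in O^n$, let $s_l$ be the proportion of coordinates of type $l$, and let $p_j$ be the number with label $j$. Put $s(x)=s_1+s_2$ and $u=s_1b_1+s_2b_2$. Then

$$H(x)=\sum_{j=1}^N(p_j-u_1)v_j+\sum_{j=N+1}^{2N}(p_j-u_2)v_j-\frac\rho6s(x)e.\tag{6.2}$$

We first show that the point with all coordinates null is efficient. We have $u_1,u_2\ge5s(x)/24$ and $u_1+u_2\le5/3$. Thus the $\ell_1$-distance from $u$ to an integer point with a nonpositive coordinate is at least $5s(x)/24$. Its distance to any other integer point is at least $1/3$. Since the $p_j$ are integers, (6.1) and (6.2) give

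$$\xi(H(x))\ge\rho\bigl(\operatorname{dist}(u_1,\mathbb Z)+\operatorname{dist}(u_2,\mathbb Z)\bigr)-\frac\rho6s(x)\ge\frac\rho{24}s(x).$$

So $H(x)\notin-C$ unless all coordinates of $x$ are null.

There is also an efficient point with $s=1$. By (6.1) and separation, some $f_0\in C'$ vanishes on all the $v_j$, and then $f_0(H(x))=-\rho s(x)/6$. Take any $x$ with $s(x)=1$. As $O^n$ is finite, some efficient $x'$ satisfies $H(x')\le H(x)$. Applying $f_0$ gives $s(x')=1$.

Next we prove that

$$d(x)\ge\rho/10\quad\text{whenever }1/5\le s(x)\le2/5.\tag{6.3}$$

By symmetry, assume that $s_2\ge s_1$, so that $s_2\ge1/10$. Change $n/10$ coordinates from type $2$ to type $1$, keeping their labels. Change also $3n/5$ null coordinates to type $1$, giving them the labels $1,\dots,N$ once each and the label $0$ otherwise. Call the resulting point $y$.

The vector $u$ increases by

$$\tfrac7{10}b_1-\tfrac1{10}b_2=(1,0).$$

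Each of $p_1,\dots,p_N$ increases by $1$, the numbers $p_{N+1},\dots,p_{2N}$ are unchanged, and $s$ increases by $3/5$. By (6.2), $H(y)=H(x)-(\rho/10)e$, which proves (6.3).

A sequence along which $s$ goes from $0$ to $1$ in steps of at most $1/5$ meets $[1/5,2/5]$. This proves (i).

(ii) Identify $O$ with $\{0,\dots,M\}$, keeping the null option at $0$. Let $\hat h$ be the piecewise affine extension of $h$ to $[0,M]$, and extend $h$ by

$$h(t)=\hat h(t)+4\operatorname{dist}(t,\mathbb Z)e.$$

Its range has diameter at most $5$. For $x\in[0,M]^n$, let $[x]$ be a nearest integer point and put $\Delta(x)=\sum_i\operatorname{dist}(x_i,\mathbb Z)$. Since $\hat h$ is $3$-Lipschitz,

$$H(x)\ge H([x])+\Delta(x)e.$$

Consequently, the two efficient points remain efficient, and $d(x)\ge d([x])+\Delta(x)$, where $d([x])\ge0$.

Extend $s$ continuously by $s(x)=n^{-1}\sum_i\min\{x_i,1\}$. Then $|s(x)-s([x])|\le\Delta(x)/n$. If $s(x)=3/10$, then either $\Delta(x)\ge n/10\ge\rho/10$, or (6.3) applies to $[x]$. In both cases $d(x)\ge\rho/10$. Thus, for $0\le\varepsilon<\rho/10$, the function $s$ takes the values $0$ and $1$ on $V_{\varepsilon\text{-}W}$ and omits $3/10$. ∎

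**Example 6.1.** Consider the Pareto case with $m\ge4$. Choose a power of two $N$ with $4N\le m<8N$ and a Hadamard matrix $W$ of order $2N$, with columns $W_j$. Put $v_j=(W_j,-W_j)$, repeating coordinates to reach dimension $m$. Then

$$\xi\Bigl(\sum t_jv_j\Bigr)=\|Wt\|_\infty\ge\|t\|_2\ge\frac{\|t\|_1}{\sqrt{2N}}.$$

So $\rho\ge\sqrt m/4$ and $\tau_0\ge\sqrt m/200$. Taking $G(u,v)=v-u$ shows that the order in Theorem 5.2 is also optimal.

Furthermore, $O^n$ is the set of spanning trees of a path of length $n$ in which each edge is replaced by $|O|$ parallel edges. Give these edges the costs $h/3+e/2\in[0,1]^m$. For $\varepsilon<\sqrt m/120$, the two efficient trees cannot be joined through ε-weak efficient trees, even if a fifth of the edges of the tree may be exchanged at each step. At tolerance $K\sqrt m$, single exchanges suffice by Theorem 5.3.

We now look for vectors satisfying (6.1) for an arbitrary cone. Put $D=C'-C'$ and $|v|=\max_{g\in D}g(v)$. This is a norm on $Y/Re$, and $|v|\le2\|v\|$. For $v=(v_1,\dots,v_k)$, write

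$$Q_v=\{(f(v_1),\dots,f(v_k)):f\in C'\},$$

and define

$$\omega=\max\{k\operatorname{vol}(Q_v)^{1/k}:1\le k\le m-1,\ |v_j|\le1\}.$$

The maximum exists by compactness modulo $Re$.

**Lemma 6.1.** $\tau_0\ge\omega/7200$.

*Proof.* Let $k$ and $Q=Q_v$ attain the maximum. The single block $h(t)=4t(1-t)e$ on $[0,1]$ shows that $\tau_0\ge1$. Since $\omega\le k$, we may assume that $k\ge2$.

We use a volume version of the Sauer–Shelah argument; related results are due to Vershynin [21]. Put $t=\omega/(12k)$. Let $P$ be a compact convex set, $\mathbf e_j$ a coordinate vector, and $P'$ the projection of $P$ deleting that coordinate. Fubini's theorem gives

$$\operatorname{vol}P\le\operatorname{vol}\bigl(P\cap(P-t\mathbf e_j)\bigr)+t\operatorname{vol}P'.$$

Here a nonempty subset of $R^0$ has volume $1$. Apply this inequality successively in all $k$ coordinates, starting with $Q$. We obtain convex sets $P_S\subset R^S$, for $S\subset\{1,\dots,k\}$, with

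$$\operatorname{vol}Q\le\sum_St^{k-|S|}\operatorname{vol}P_S,\qquad P_S+[0,t]^S\subset\pi_SQ,$$

where $\pi_S$ is the coordinate projection.

By the definition of ω, $\operatorname{vol}P_S\le(\omega/l)^l$ when $|S|=l\ge1$. Divide by $\operatorname{vol}Q=(\omega/k)^k$ and use $(k/l)^l\le3^{k-l}$. This gives

$$1\le\sum_{S:\,P_S\ne\varnothing}4^{-(k-|S|)}.$$

If all these $S$ had size at most $k/2$, there would be fewer than $2^k$ terms, each at most $2^{-k}$. Hence, for some $S$ with $|S|>k/2$, the set $\pi_SQ$ contains a cube $z+[-t/2,t/2]^S$.

For $j\in S$, replace $v_j$ by $v_j-z_je$. The range of $f\mapsto f(v_j)$ on $C'$ now contains $0$ and has length at most $1$, so $\|v_j\|\le1$. Any $2N$ of these vectors satisfy (6.1) with $\alpha=\omega/(24k)$. We may take $N=\lfloor|S|/2\rfloor\ge k/6$. Thus $\rho\ge\omega/144$, and Theorem 6.1 applies. ∎

**Theorem 6.2.** For every closed convex pointed cone $C\subset R^m$, $m\ge2$, and every $e\in\operatorname{int}C$,

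$$c\max\Bigl\{\sqrt m,\frac{\beta}{\log m}\Bigr\}\le\tau_0\le\beta+2\le3\beta.$$

*Proof.* The bound $\tau_0\le\beta+2$ is in Theorem 5.1. A single vector whose values on $C'$ fill $[-1,1]$ shows that $\beta\ge1$. By Lemma 6.1, it remains to bound ω from below.

We use two inequalities for convex bodies in $R^k$ (see [22]). The Rogers–Shephard inequality gives $\operatorname{vol}(Q-Q)\le4^k\operatorname{vol}Q$. The Bourgain–Milman inequality gives $(\operatorname{vol}P\operatorname{vol}P^\circ)^{1/k}\ge c/k$ when $P=-P$.

Let $k=m-1$, and choose coordinates in the span of $D$ so that its maximal inscribed ellipsoid is the Euclidean unit ball. By John's theorem [22], there are unit vectors $z_l$ and weights $\gamma_l>0$ such that

$$|\langle z_l,\cdot\rangle|\le1\text{ on }D,\qquad\sum\gamma_lz_l\otimes z_l=I,\qquad\sum\gamma_l=k.$$

By the Cauchy–Binet formula, some $k$ of these vectors have squared determinant at least $k!/k^k\ge4^{-k}$. Represent the corresponding functionals by $v_1,\dots,v_k\in Y$, so that $|v_j|\le1$. As $D$ contains a cube of side $2/\sqrt k$,

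$$4^k\operatorname{vol}Q_v\ge\operatorname{vol}(Q_v-Q_v)\ge k^{-k/2}.$$

Hence $\omega\ge\sqrt{m-1}/4$.

For the other bound, we use the theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [23]. Any vectors $v_i$ in a normed space of dimension at most $m$ admit signs with

$$\Bigl|\sum\pm v_i\Bigr|\le K\log m\,\max_{S}\operatorname{vol}(B_S)^{-1/|S|},\qquad B_S=\Bigl\{t\in R^S:\Bigl|\sum_{i\in S}t_iv_i\Bigr|\le1\Bigr\},$$

where $S$ ranges over the nonempty linearly independent subfamilies.

Apply this in $Y/Re$ to vectors with $|v_i|\le1$. The polar of $B_S$ is $Q_{v_S}-Q_{v_S}$, where $v_S=(v_i)_{i\in S}$. The two volume inequalities therefore give $\operatorname{vol}(B_S)^{-1/|S|}\le K\omega$. We obtain a signed sum $z$ with $|z|\le K\omega\log m$.

Reversing all signs if necessary, we have $f(z)\le0$ for some $f\in C'$, and then $\xi(z)\le|z|$. Since $|\cdot|\le2\|\cdot\|$, it follows that $\beta\le K\omega\log m$. ∎

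**Example 6.2.** Let $Y=R^{m-1}\times R$ and $e=(0,1)$.

For $C=\{(u,t):\|u\|_1\le t\}$, the first $2\lfloor(m-1)/2\rfloor$ coordinate vectors satisfy (6.1) with $\alpha=1$. Thus $\tau_0\asymp m$.

For the Lorentz cone $\{(u,t):\|u\|_2\le t\}$, apply the vertex argument of Section 2 to the $u$-components and round the remaining coordinates independently and without bias. This gives signs with $\|\sum\pm u_i\|_2\le\sqrt{m-1}$. Reversing them if necessary makes $\sum\pm t_i\le0$. Thus $\beta\le\sqrt{m-1}$ and $\tau_0\asymp\sqrt m$.

Finally, we determine all the numbers $\tau_q$ for the Pareto cone.

**Theorem 6.3.** In the Pareto case, for all $m\ge2$ and $q\ge0$,

$$c\bigl(\sqrt m+\min\{q,m\}\bigr)\le\tau_q\le K\bigl(\sqrt m+\min\{q,m\}\bigr).$$

*Proof.* The upper bound follows from Theorem 5.1 and Lemma 2.1. For the lower bound, put $p=\min\{q+1,\lfloor m/2\rfloor\}$ and $L=16p+1$.

For each $j=1,\dots,p$, take $L$ blocks of type $j$, each with feasible set $[-1,1]^p$. At a point $a$, a block of type $j$ has the $2p$ criteria $c_j(a)\pm a_l$, $1\le l\le p$, where

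$$c_j(a)=\min\Bigl\{\tfrac12,\ 4\bigl\|a-\tfrac14\mathbf e_j\bigr\|_\infty,\ 4\bigl\|a+\tfrac14\mathbf e_j\bigr\|_\infty\Bigr\}.$$

Repeat criteria to reach dimension $m$, and minimize the sum of the blocks. Note that

$$c_j(a)<\tfrac12\quad\Longrightarrow\quad|a_j|>\tfrac18\ \text{ and }\ \|a\|_\infty<\tfrac38.\tag{6.4}$$

Each criterion of each block therefore takes values in $[-1/2,3/2]$, and the problem is $2$-separable.

For $a$ on the boundary of $[-1,1]^p$, put $g(a)=(a,\dots,a)$. Some $a_l$ equals $\pm1$, so one criterion takes its least value $-1/2$ in every block. Hence $g$ maps this $(p-1)$-sphere into $V_{0\text{-}W}$.

Let $\psi(t)=\max\{-1,\min\{1,8t\}\}$, and define $\Psi:A\to R^p$ by

$$\Psi_j(x)=\sum_{i\text{ of type }j}\psi(x_{ij}).$$

On the boundary of the cube, $\langle\Psi(g(a)),a\rangle>0$. By Brouwer's theorem, the image of any continuous extension of $g$ to the cube contains a point $x$ with $\Psi(x)=0$. We estimate $r(f,x)$ at such a point.

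Fix $f\in C'$. The scalarized cost of a block of type $j$ is $c_j(a)-\langle t,a\rangle$, where $t\in R^p$ depends only on $f$.

Since $L$ is odd and $\Psi_j(x)=0$, some block of type $j$ is at a point $a$ with $|a_j|<1/8$. By (6.4), $c_j(a)=1/2$. Comparison with $\mathbf e_j/4$ shows that this block has $r_i\ge1/2-2\|t\|_1$. Summing over the types gives

$$r(f,x)\ge p/2-2p\|t\|_1.\tag{6.5}$$

Now suppose that $t_j\ge0$. Since $\Psi_j(x)=0$, at least $L/2$ blocks of type $j$ have $a_j<1/8$. For such a block there are two cases.

- If $c_j(a)=1/2$, replacing $a_j$ by $1$ lowers the scalarized cost by at least $7t_j/8$.
- If $c_j(a)<1/2$, then $a_j<-1/8$ by (6.4). Replacing $a_j$ by $-a_j$ preserves $c_j$ and lowers the cost by at least $t_j/4$.

The case $t_j<0$ is symmetric. Therefore

$$r(f,x)\ge L\|t\|_1/8\ge2p\|t\|_1.\tag{6.6}$$

Adding (6.5) and (6.6), we get $r(f,x)\ge p/4$ for every $f\in C'$. By Theorem 3.1, $d(x)\ge p/4-2\beta$. Every null-homotopy of $g$ gives an extension to the cube, so

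$$\tau_q\ge p/8-\beta\ge p/8-K\sqrt m.$$

We also have $\tau_q\ge\tau_0\ge c\sqrt m$. Together these inequalities give $\tau_q\ge c(p+\sqrt m)$, and $p\ge\min\{q,m\}/3$. ∎

**Remark 6.1.** The finite dimension of $Y$ cannot be dropped. Suppose that $Y$ is an infinite-dimensional Hausdorff topological vector space, as allowed in [5], and that $C$ is a closed convex pointed cone with $e\in\operatorname{int}C$. Theorem 6.2 applies in finite-dimensional subspaces containing $e$ and shows that $\tau_0=\infty$. Thus a tolerance depending only on δ and the ordered space exists exactly when $Y$ is finite-dimensional.

**Remark 6.2.** For general cones, we do not know whether the factor $\log m$ in Theorem 6.2 can be removed. The lower bound of order $\min\{q,m\}$ has been proved here only for the Pareto cone.
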